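# Near-Minimum-Volume Prediction Regions Against Semidefinite-Representable Sets in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum covariance determinant (MCD) estimator is used in conformal prediction to obtain regions of small volume. We study the volume objective directly, for independent samples from an arbitrary distribution on $\mathbb R^d$. The comparison class consists of all compact convex sets that are projections of a linear matrix inequality of order $m$, contain a ball of radius $r$, and lie in a known ball of radius $R$. We give a randomized algorithm that uses $\exp\big((\log(3dmR/r)/(\varepsilon\gamma))^{O(1)}\big)$ samples and real arithmetic operations. Its region has marginal coverage at least $1-\alpha$. With probability at least $1-2\gamma$, the $d$th root of its volume is at most $e^{\varepsilon}$ times that of every comparison set of probability at least $1-\alpha+2\gamma$. The region need not be convex. The algorithm partitions the data by a determinant criterion and fits a calibrated drift in each part. The analysis bounds the volume by a pathwise dual certificate, which we convert into polynomials of polylogarithmic degree.

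**Keywords.** Minimum-volume sets, conformal prediction, minimum covariance determinant, semidefinite representations, approximation algorithms.

## 1 Introduction

### 1.1 Problem formulation

Let $\mathbb P$ be an unknown Borel probability measure on $\mathbb R^d$, accessed through independent samples. A convex set $K$ has *size at most $m$* if

$$K=\{v\in\mathbb R^d: A(v,w)\succeq0\text{ for some }w\},$$

where $A$ is an affine map into the symmetric $m\times m$ matrices. The number of auxiliary variables $w$ is unrestricted.

Given $0<r\le R$, let $\mathcal K$ be the family of compact convex sets of size at most $m$ that contain a ball of radius $r$ and lie within distance $R$ of the origin. Put $\kappa=R/r$. The benchmark at coverage level $p$ is

$$V^\star(p)=\inf\{\operatorname{vol}(K):K\in\mathcal K,\ \mathbb P(K)\ge p\}.\tag{1}$$

We seek a region with coverage close to $p$ and volume at most $e^{\varepsilon d}V^\star(p)$. As for the MCD objective in [1], accuracy is measured after taking $d$th roots. The algorithm receives $m$, $r$, and $R$, but no description of any set $K$. The mass outside $K$ is arbitrary and may exceed one half.

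### 1.2 Applications

Split-conformal prediction turns any fixed score into a region with finite-sample coverage [2]. The volume of the region depends on the score. Wang and Xie [1] use the Mahalanobis distance of an MCD fit to regression residuals, and Braun et al. [3] fit linearly transformed norm balls. In both approaches the user first chooses a shape and then faces a nonconvex selection problem.

Problem (1) optimizes over the shape as well. An ellipsoid has size at most $d+1$, and a full-dimensional polytope with $m$ facets or $m$ vertices has size at most $m$. An $\ell_p$ ball with fixed rational $p\ge1$ has size $O(d)$. Linear images, intersections, and Minkowski sums of such sets also have small representations, as do operator-norm and nuclear-norm balls [4]. A guarantee for (1) applies to all of these shapes at once, subject to the bounds $m$, $r$, and $R$.

### 1.3 Relevant literature

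Wang and Xie [1] approximate MCD in time $n^{O(d)}$ at fixed accuracy, for $n$ data points. They show that an optimal subset of $h$ points gives a covering ellipsoid whose volume is within a factor $((h-1)/d)^{d/2}$ of the minimum. They evaluate calibrated volumes by experiment. Scott and Nowak [5] give statistical guarantees for minimum-volume sets that require solving the empirical problem.

The closest algorithmic results are those of Gao, Shan, Srinivas, and Vijayaraghavan. In [6], they compete with Euclidean balls in polynomial time, with volume ratio $\exp(d^{1/2+o(1)})$ and an additive loss in coverage. In [7], they compete in polynomial time with ellipsoids of axis ratio $\beta$. For a parameter $\zeta\in(0,1)$, their volume ratio is $(4\beta)^{2\zeta(d+1)}$, and the miscoverage grows from $\alpha$ to $O(\alpha/\zeta)$. They also prove conditional hardness when the output must be an ellipsoid.

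Our running time is quasi-polynomial rather than polynomial. In exchange, the ratio is $e^{\varepsilon d}$, the loss in coverage is additive, and the comparison class is $\mathcal K$. To our knowledge, no earlier algorithm with running time subexponential in $d$ has this guarantee, even for polytopes with $2d$ facets.

The proof uses several known ideas.

- The partition is an energy-increment argument in the style of Frieze and Kannan [8], with the determinant criterion of MCD as its potential.
- The drift is trained by the boosting procedure for multicalibration [9]. Forcing a forecast to pass martingale tests is the principle of defensive forecasting [10]. The resulting score is a variational likelihood bound of the kind used for latent diffusions [11].
- The certificate combines Föllmer's drift [12] with pathwise duality for stochastic control [13, 14].
- We use the factorization theorem of Gouveia et al. [15] and a rescaling in the style of Briët et al. [16]. Lee et al. [17] approximated semidefinite factors by low-degree squares using entropy. Our Lemma 2 is a statement of this type with exponentially small error after Gaussian smoothing.

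### 1.4 Summary of contributions

1. We give an approximation scheme for (1) with additive coverage slack $\gamma$ and a possibly nonconvex output. For fixed $\varepsilon$ and $\gamma$, its running time is quasi-polynomial in $d$, $m$, and $R/r$. One score serves all coverage levels, and conformal calibration preserves the volume guarantee.

2. In high dimension, we show that splitting the data by moment determinants removes the dependence of the approximation ratio on $R/r$. In each resulting part, every comparison set of nonnegligible mass can be smoothed with little change in volume.

3. We construct polynomial certificates of polylogarithmic degree for the smoothed volume of a set of size $m$. These certificates allow one family of calibration tests to handle all comparison sets.

4. We show that the dependence on $m$ cannot be removed: for $4d\le m\le2^{d/2}$, the guarantee requires $\Omega(m)$ samples in the worst case.

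**Organization.** Section 2 states the main theorem and treats low dimension. Section 3 constructs the partition, Section 4 the drifts, and Section 5 the certificates. Section 6 completes the proof and gives the lower bound. Section 7 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. The unit ball is $\mathbb B$, and $h_K$ is the support function of $K$. For a random quantity $f$, let $\|f\|_p=(\mathbb E|f|^p)^{1/p}$. For a function on a Euclidean space, this norm refers to the standard Gaussian measure. Inside probabilities and expectations, $g$ is a standard Gaussian vector. The positive absolute constants $C$ and $c$ may change between occurrences. We count real arithmetic operations and allow comparisons, elementary functions, symmetric eigendecompositions, and Gaussian sampling.

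## 2 An approximation scheme for prediction regions

**Theorem 1** (Volume guarantee)**.** *Let $\varepsilon,\gamma\in(0,1/2]$. A randomized algorithm uses at most*

$$\exp\left[\left(\frac{\log(3dm\kappa)}{\varepsilon\gamma}\right)^{C}\right]\tag{2}$$

*samples and operations and returns a score $s:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, which can be evaluated within the same bound. For every $\mathbb P$, with probability at least $1-\gamma$,*

$$\operatorname{vol}\{s\le t\}\le e^t,\qquad\forall\,t\in\mathbb R,\tag{3}$$

$$\mathbb P\{s\le\log\operatorname{vol}(K)+\varepsilon d\}\ge\mathbb P(K)-\gamma,\qquad\forall\,K\in\mathcal K.\tag{4}$$

Since (4) holds for all $K$ simultaneously, it also applies to members of $\mathcal K$ fitted to the data, such as an ellipsoid obtained from an exact MCD solution.

**Corollary 1** (Conformal regions)**.** *Let $\alpha\in(0,1)$. Draw $n_c=\lceil4\gamma^{-3}\rceil$ further samples. Let $\hat t$ be the $\lceil(n_c+1)(1-\alpha)\rceil$th smallest element of the list consisting of their scores and $+\infty$. The region $\{s\le\hat t\}$ has marginal coverage at least $1-\alpha$. With probability at least $1-2\gamma$, its volume is at most $e^{\varepsilon d}V^\star(1-\alpha+2\gamma)$.*

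*Proof.* Coverage is the usual split-conformal guarantee [2]. Suppose that the benchmark is finite and that (3) and (4) hold. Let $t^\star$ be the least $t$ with $\mathbb P\{s\le t\}\ge1-\alpha+\gamma$. By (4), $t^\star\le\log V^\star(1-\alpha+2\gamma)+\varepsilon d$. By Chebyshev's inequality, with probability at least $1-\gamma$, at least $n_c(1-\alpha+\gamma/2)\ge n_c(1-\alpha)+2$ calibration scores are at most $t^\star$. Then $\hat t\le t^\star$, and (3) applies. □

Fix a sufficiently small absolute constant $c_0$, and put

$$\theta=\left(\frac{c_0\varepsilon\gamma}{\log(3dm\kappa)}\right)^2,\qquad\text{so that}\qquad\log(3dm\kappa)\le\theta^{-1/2}.$$

A quantity is *moderate* if it is at most $\exp(\theta^{-C})$. Bound (2) says that the sample size and running time are moderate. We distinguish two cases using a large absolute constant $C_0$, chosen after all constants in Sections 3–5.

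### 2.1 The case $d\le\theta^{-C_0}$

Tile $\mathbb R^d$ by cubes of diameter $\varepsilon r$ and volume $v_0$. At most $(C\kappa\sqrt d/\varepsilon)^d$ cubes meet $R\mathbb B$, which is a moderate number. With a moderate sample, estimate their probabilities with total absolute error at most $\gamma/2$ and failure probability at most $\gamma$. Order these cubes by decreasing estimate. Set $s=\log(jv_0)$ on the $j$th cube and $s=+\infty$ elsewhere. Then (3) holds.

Suppose that $j$ cubes meet $K\in\mathcal K$. They lie in $K+\varepsilon r\mathbb B$, which is contained in a translate of $(1+\varepsilon)K$. Hence $jv_0\le e^{\varepsilon d}\operatorname{vol}(K)$. The first $j$ cubes have probability at least $\mathbb P(K)-\gamma$, which proves (4).

### 2.2 The case $d>\theta^{-C_0}$

We assume this case through Section 6.1. In place of (4), we prove the stronger bound

$$\mathbb P\{v\in K:s(v)>\log\operatorname{vol}(K)+\varepsilon d\}\le\gamma,\qquad\forall\,K\in\mathcal K.\tag{5}$$

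Moving the mass outside $R\mathbb B$ to the origin does not decrease the mass of any subset of $K$. We may therefore assume that $\mathbb P(R\mathbb B)=1$. The remaining parameters are

$$\lambda=\frac{r^2}{d},\qquad M=e^{\theta^{-14}},\qquad p_0=e^{-\theta^{-27}},\qquad\sigma^2=\frac1{\theta^6d},\qquad\tau=1-\theta^2\sigma^2.$$

For a compact convex set $K$, define

$$F_K(x)=\frac{\operatorname{dist}(x,K)^2}{2\sigma^2},\qquad\mathcal W(K)=\int_{\mathbb R^d}e^{-F_K(x)}\,dx.$$

The smoothed volume $\mathcal W$ is a rescaled Wills functional. Sections 4 and 5 produce a score that competes with $\mathcal W(K)$ for data of norm at most $\sqrt{\theta d}$. Section 3 provides local coordinates in which this norm bound holds and $\mathcal W(K)$ is close to $\operatorname{vol}(K)$.

## 3 Partition by moment determinants

### 3.1 The splitting algorithm

Let $\widehat{\mathbb P}$ be the empirical law of samples $v_1,\dots,v_n$. For a set $S\subseteq\mathbb R^d$ of positive empirical mass, define

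$$\Sigma_S=\lambda I+\widehat{\mathbb E}[vv^\top\mid S],\qquad\phi_S(v)=\Sigma_S^{-1/2}v,\qquad Y_S(v)=\phi_S(v)\phi_S(v)^\top+\lambda\Sigma_S^{-1}-I.$$

Thus $\widehat{\mathbb E}[Y_S\mid S]=0$. The *core* of $S$ is $S^\circ=\{v\in S:|\phi_S(v)|^2\le d/\theta\}$. Markov's inequality gives $\widehat{\mathbb P}(S^\circ\mid S)\ge1-\theta$. We call $S$ *heavy* if $\widehat{\mathbb P}(S)\ge p_0$.

A *candidate* is a set $A=\{v\in S^\circ:\langle Q,Y_S(v)\rangle\ge t\}$, where the threshold $t$ is attained by a sample. The matrix $Q$ is either $\phi_S(v_i)\phi_S(v_i)^\top$ for some $i$, or $\pm Q_S$. Here $Q_S$ maximizes $\widehat{\mathbb E}[\mathbf 1_{S^\circ}\langle Q,Y_S\rangle^2\mid S]$ over symmetric matrices with $|Q|=1$, which is an eigenvector problem. A candidate is *admissible* if

$$\widehat{\mathbb P}(A\mid S)\ge M^{-2},\qquad\|\widehat{\mathbb E}[Y_S\mid A]\|_*\ge\theta^5d.$$

**Algorithm 1** Determinant partition

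1. Start with the single cell $\mathbb R^d$.
2. While a heavy cell $S$ has an admissible candidate $A$, replace $S$ by $A$ and $S\setminus A$.
3. Return the heavy cells.

**Proposition 1** (Regular cells)**.** *For a suitable moderate $n$, Algorithm 1 runs in moderate time, and the following holds with probability at least $1-\theta$. The returned cores have total probability at least $1-3\theta$, and each has probability at least $p_0/2$. For each returned cell, the law $\mathbb P_S=\mathbb P(\cdot\mid S^\circ)$ satisfies*

$$\mathbb P_S\{\langle\Pi,Y_S\rangle\le-\theta d\}\le2\theta\quad\text{for every orthogonal projection }\Pi,\tag{6}$$

$$\mathbb P_S\{\langle e,\phi_S\rangle\ge\sqrt{\theta d}\}\le2/M\quad\text{for every unit vector }e.\tag{7}$$

*Proof.* **Step 1. Termination.** The potential $\sum_S\widehat{\mathbb P}(S)\log\det\Sigma_S$ ranges over an interval of length $d\log(1+d\kappa^2)\le d/\theta$. Consider a split, and put

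$$p=\widehat{\mathbb P}(A\mid S),\qquad Y'=\widehat{\mathbb E}[Y_S\mid A],\qquad Y''=\widehat{\mathbb E}[Y_S\mid S\setminus A].$$

Let $\chi(x)=x-\log(1+x)\ge0$. Since $pY'+(1-p)Y''=0$, the potential decreases by

$$\widehat{\mathbb P}(S)\big[p\operatorname{tr}\chi(Y')+(1-p)\operatorname{tr}\chi(Y'')\big]\ge\widehat{\mathbb P}(A)\,d\,\chi(\theta^5)\ge\widehat{\mathbb P}(A)\,d\,\theta^{10}/4.$$

The first inequality uses $\chi(x)\ge\chi(|x|)$ and convexity. Thus the sum of $\widehat{\mathbb P}(A)$ over all splits is at most $4\theta^{-11}$. Each term is at least $p_0M^{-2}$, so the number of splits has a moderate bound independent of $n$.

A split increases the entropy of the partition by at most $\widehat{\mathbb P}(A)\log(e/p)\le3\theta^{-14}\widehat{\mathbb P}(A)$. The final entropy is therefore at most $\theta^{-26}$. It follows that the cells that are not heavy have total empirical mass at most $\theta$.

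**Step 2. Empirical regularity.** Fix a returned cell and omit its subscript. In this step, probabilities and expectations are empirical and conditional on $S$.

Suppose that $\{v\in S^\circ:\langle\Pi,Y\rangle\le-\theta d\}$ has probability at least $\theta$. Since $|\Pi|^2\le d$, the variable $f=\mathbf 1_{S^\circ}\langle Q_S,Y\rangle$ has second moment at least $\theta^3d$. Also $|f|\le2d/\theta$, so

$$\theta^3d\le1+2\log(2d/\theta)\sup_{1\le t\le2d/\theta}t^2\Pr\{|f|\ge t\}.$$

Hence, for one choice of sign and some $t\in[1,2d/\theta]$, the candidate $A=\{\pm f\ge t\}$ has probability $p$ with $pt^2\ge\theta^5d$. In particular, $p\ge M^{-2}$. Its matrix $Y'$ satisfies $|Y'|\ge t$ and $-I\preceq Y'\preceq I/p$. Thus $\|Y'\|_*\ge p|Y'|^2\ge\theta^5d$, and $A$ is admissible. This contradicts termination.

Next suppose that $A_0=\{v\in S^\circ:\langle e,\phi\rangle\ge\sqrt{\theta d}\}$ has probability at least $1/M$. The mean of $\phi$ over $A_0$ has squared norm at least $\theta d$. Thus some $v_i\in A_0$ satisfies $\mathbb E[\langle\phi(v_i),\phi\rangle\mid A_0]\ge\theta d$. This inner product is at most $d/\theta$ on the core. Therefore

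$$A=\{v\in S^\circ:\langle\phi(v_i),\phi(v)\rangle^2\ge\theta^2d^2/4\}$$

has probability at least $\theta^2/(2M)\ge M^{-2}$. In the direction $\phi(v_i)$, its matrix $Y'$ has Rayleigh quotient at least $\theta^3d/4-1\ge\theta^5d$. This again gives an admissible candidate.

**Step 3. Population bounds.** Each core, and its intersection with an event in (6) or (7), is a Boolean combination of a moderate number of quadratic inequalities, given by a formula of moderate length. These sets form a class of moderate VC dimension. By the VC inequality [18], a moderate $n$ makes all their empirical probabilities accurate to $\theta p_0/(10M)$, with probability at least $1-\theta$. There are at most $1/p_0$ heavy cells, so Steps 1 and 2 imply the claims. □

### 3.2 Smoothed volume in a regular cell

For a returned cell, write $K_S=\theta\phi_S(K)$. We use two classical results, both proved in [19].

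- *Sudakov's inequality.* If a bounded set $A$ contains $N$ points at pairwise distance at least $a$, then $\mathbb Eh_A(g)\ge ca\sqrt{\log N}$.
- *The theorem of Figiel, Tomczak-Jaegermann, and Pisier.* For a symmetric convex body $D\subset\mathbb R^d$ with norm $\|\cdot\|_D$, some $Q\succ0$ satisfies $\mathbb E\|Qg\|_D\le1$ and $\mathbb Eh_D(Q^{-1}g)\le Cd\log(d+1)$.

**Proposition 2** (Cost of smoothing)**.** *Suppose that (6) and (7) hold. If $K\in\mathcal K$ and $\mathbb P_S(K)\ge3\theta$, then*

$$\log\mathcal W(K_S)\le\log\operatorname{vol}(K_S)+C\sqrt\theta\,d.$$

*Proof.* Put $D=K_S-K_S$. Then $D\supseteq2\theta r\Sigma_S^{-1/2}\mathbb B\supseteq(\theta/\kappa)\mathbb B$.

**Step 1. Width of projections.** We show that

$$\mathbb Eh_D(\Pi g)\ge c\theta^{-11/2}\sqrt d\qquad\text{whenever }\operatorname{rank}\Pi\ge9\theta d.\tag{8}$$

If $\lambda\operatorname{tr}(\Pi\Sigma_S^{-1})\ge4\theta d$, the left side is at least $\theta r\,\mathbb E|\Sigma_S^{-1/2}\Pi g|\ge c\theta^{3/2}d$, which suffices.

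Otherwise, (6) shows that $A=\{v\in K:|\Pi\phi_S(v)|\ge2\sqrt{\theta d}\}$ has $\mathbb P_S$-mass at least $\theta$. A ball of radius $\sqrt{\theta d}$ centered in $\Pi\phi_S(A)$ lies in a halfspace at distance $\sqrt{\theta d}$ from the origin, with normal in the range of $\Pi$. By (7), its preimage under $\Pi\phi_S$ has mass at most $2/M$. A maximal $\sqrt{\theta d}$-separated subset of $\Pi\phi_S(A)$ therefore has at least $\theta M/2$ points. Sudakov's inequality gives (8).

**Step 2. Gaussian measure of $\theta D$.** Take $Q$ from the theorem above. Let $\Pi$ project onto the eigenspaces of $Q$ with eigenvalues below $4\sigma/\theta$. Gaussian expectations of norms are monotone in the covariance. Hence

$$\mathbb Eh_D(\Pi g)\le\frac{4\sigma}\theta\,Cd\log(d+1)\le C\theta^{-9/2}\sqrt d,\qquad\mathbb E\|\sigma(I-\Pi)g\|_D\le\frac\theta4.$$

By (8), $\operatorname{rank}\Pi<9\theta d$. The vector $\sigma(I-\Pi)g$ belongs to $\theta D/2$ with probability at least $1/2$. The independent vector $\sigma\Pi g$ belongs to $\theta D/2$ if all coordinates of $\Pi g$, in an orthonormal basis of the range, have magnitude at most $\theta^2/(2\kappa\sqrt d)$. Thus

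$$\Pr\{\sigma g\in\theta D\}\ge\frac12\left(\frac{\theta^2}{5\kappa\sqrt d}\right)^{9\theta d}\ge e^{-C\sqrt\theta\,d}.$$

**Step 3. Integration.** Symmetry of $D$ gives

$$\Pr\{w+\sigma g\in\theta D\}\ge e^{-|w|^2/(2\sigma^2)}\Pr\{\sigma g\in\theta D\}.$$

Let $w$ be the difference between $x$ and its nearest point in $K_S$. The event on the left implies $x+\sigma g\in K_S+\theta D$. Integrating over $x$, we obtain

$$\mathcal W(K_S)\Pr\{\sigma g\in\theta D\}\le\operatorname{vol}(K_S+\theta D).$$

Write $K_S+\theta D=aK_S-bK_S$, with $a=1+\theta$ and $b=\theta$, and put $e=\sqrt{ab}$. If $x=ax_1-bx_2$ with $x_1,x_2\in K_S$, then both $(a+e)K_S$ and $x+(b+e)K_S$ contain $ax_1+eK_S$. Integrating the volume of their intersection over $x$, as in the Rogers–Shephard argument, gives

$$\frac{\operatorname{vol}(aK_S-bK_S)}{\operatorname{vol}(K_S)}\le\left(\frac{(a+e)(b+e)}e\right)^d=(\sqrt a+\sqrt b)^{2d}\le\exp(2\sqrt\theta\,d).$$

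Together with Step 2, this proves the claim. □

## 4 Scores from calibrated drifts

### 4.1 The local score

Fix a returned cell. Let $z=\theta\phi_S(v)$ with $v\sim\mathbb P_S$, so that $|z|^2\le\theta d$. Rejection sampling produces $z$ at moderate cost. Let $\xi$ be an independent standard Brownian bridge on $[0,1]$ in $\mathbb R^d$, and put $X_t=tz+\xi_t$. On $[0,\tau]$,

$$dX_t=a_t\,dt+dW_t,\qquad a_t=z-\frac{\xi_t}{1-t},$$

where $W$ is a Brownian motion in the filtration generated by $z$ and $X$.

Divide $[0,\tau]$ into $L=d^6$ blocks, with endpoints $t_l=l\Delta$ and $\Delta=\tau/L$. Refine the blocks by a grid of mesh $\delta$, specified below. A *drift* $u$ is constant on each fine interval $[t,t+\delta)$. Its value there is a function of $X$ at the fine grid times up to $t$, and it satisfies $|u_t|\le3\sqrt d/(1-t)$. Define

$$U_t=\int_0^tu_{t'}\,dt',\qquad B_t=X_t-U_t,\qquad Z_t=\int_0^t\langle u,dB\rangle,\qquad G_l=\frac{B_{t_l}-B_{t_{l-1}}}{\sqrt\Delta}.$$

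We call $G=(G_1,\dots,G_L)\in\mathbb R^{dL}$ the innovations. Every drift satisfies

$$|U_t|^2\le9d/\theta,\qquad\int_0^\tau|u_t|^2dt\le9\theta^4d^2.\tag{9}$$

For any $z\in\mathbb R^d$, the local score is

$$s_S(z;\xi)=\frac d2\log(2\pi)+\frac{|z|^2}2-\int_0^\tau\langle u,dX\rangle+\frac12\int_0^\tau|u|^2dt.\tag{10}$$

It depends only on finitely many values of $\xi$. If $z$ is standard Gaussian, then $X$ is a Brownian motion. The exponential martingale of a bounded drift has mean one, so

$$\mathbb E_\xi\int_{\mathbb R^d}e^{-s_S(z;\xi)}\,dz=1.\tag{11}$$

### 4.2 Calibration

We choose the drift so that $G$ has nearly Gaussian moments. Let $k\le\theta^{-C}$ be the degree bound of Proposition 4 below.

Let $\mathrm{He}_\nu$ be an orthonormal Hermite polynomial on $\mathbb R^{dL}$ of degree between $1$ and $2k$, and let $l$ be the last block on which it depends. Factor it as $\mathrm{He}_{\nu'}(g_1,\dots,g_{l-1})\mathrm{He}_{\nu''}(g_l)$. The polynomial

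$$f(t,x)=\mathbb E\,\mathrm{He}_{\nu''}\big((x+\sqrt{t_l-t}\,g)/\sqrt\Delta\big)$$

solves the backward heat equation and vanishes at $(t_{l-1},0)$. The quadratic variation of $B$ is $tI$, so Itô's formula gives

$$\mathrm{He}_\nu(G)=\int_{t_{l-1}}^{t_l}\langle\psi^\nu_t,dB_t\rangle,\qquad\psi^\nu_t=\mathrm{He}_{\nu'}(G_1,\dots,G_{l-1})\nabla f(t,B_t-B_{t_{l-1}}).\tag{12}$$

The *tests* at a time $t\in[t_{l-1},t_l)$ are the vector $Z_tu_t$ and all vectors $\pi\psi^\nu_t$. Here $\nu$ has last block $l$, and $\pi$ is either $1$ or a product of two coordinates of $(U_{t_0},\dots,U_{t_{l-1}})$.

There is a moderate $\mathcal N$, independent of $\delta$ and of the drift, with two properties. The $L^4$ norms of $a_t$, $u_t$, and all tests are at most $\mathcal N$. Their increments within a fine interval have $L^2$ norm at most $\mathcal N\sqrt\delta$. Indeed, the tests are polynomials of degree at most $2k+2$ in $B$, $U$, $Z$, and $u$, with moderate coefficients that are polynomial in time on each block. The bounds follow from Gaussian moments, boundedness of $z$ and $u$, and the Burkholder–Davis–Gundy inequality.

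Put $N_0=(dL+1)^{2k}$ and $\eta=(3^kN_0d^{20})^{-1}$. Choose $\delta$ so that $\mathcal N^2\sqrt\delta\le\eta$ and $1/\delta$ is moderate.

**Algorithm 2** Calibrated drift

For each fine grid time $t<\tau$, in increasing order, start with the function $u_t=0$ and repeat the following steps.

1. From fresh samples of $(z,\xi)$, estimate $\mathbb E\langle\psi,a_t-u_t\rangle$ to accuracy $\eta/4$ for every test $\psi$.
2. If all estimates have magnitude at most $3\eta/4$, move to the next time.
3. Otherwise, take a violated test. Replace $u_t$ by the projection of $u_t\pm\eta\psi/(4\mathcal N^2)$ onto the ball of radius $3\sqrt d/(1-t)$, using the sign of the estimate.

To state the guarantee, let $\mathbb E_l$ integrate the variables $g_{l+1},\dots,g_L$ against Gaussian measure. For $q:\mathbb R^{dL}\to\mathbb R^d$, put $q_l=\mathbb E_lq$ and

$$\Gamma_l(q)=\mathbb E_l\big[(q_{l+1}-q_l)(q_{l+1}-q_l)^\top\big],\qquad J(q)=\sum_{l=1}^{L-1}\langle U_{t_l},(q_{l+1}-q_l)(G)\rangle.$$

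**Proposition 3** (Calibration)**.** *With probability at least $1-\theta p_0$, Algorithm 2 stops in moderate time and its drift has the following properties.*

1. *Every nonnegative polynomial $\mathcal E$ of degree at most $k$ satisfies $\mathbb E\,\mathcal E(G)\le2\|\mathcal E\|_1$.*
2. *Every polynomial map $q$ of degree at most $k$ with $\|q\|_4\le d^2$ satisfies $\mathbb EJ(q)^2\le1+\mathbb E\sum_lU_{t_l}^\top\Gamma_l(q)(G)\,U_{t_l}$.*
3. *$\mathbb EZ_\tau^2\le10\theta^4d^2$.*

*Proof.* **Step 1. Termination.** Let $\bar a_t$ be the projection of $a_t$ onto the ball in the algorithm. The two vectors differ only if $|\xi_t|>2\sqrt d$, which has probability at most $e^{-d}$. Thus $\mathcal N\|a_t-\bar a_t\|_2\le\mathcal N^2e^{-d/4}\le\eta/4$, by the choice of $C_0$.

If the estimates are accurate, a violated test has signed correlation at least $\eta/4$ with $\bar a_t-u_t$. Each update then decreases $\mathbb E|\bar a_t-u_t|^2$ by at least $\eta^2/(16\mathcal N^2)$. The total number of updates is moderate. By Chebyshev's inequality, moderate sample sizes make all estimates accurate with the required probability. The drift is evaluated on a path by replaying the updates. We stop the algorithm if it exceeds its time bound.

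**Step 2. Moment bounds.** At termination, all correlations at grid times have magnitude at most $\eta$. At other times they have magnitude at most $\eta+3\mathcal N^2\sqrt\delta\le4\eta$. Since $dB=dW+(a-u)\,dt$, identity (12) gives

$$|\mathbb E[\pi\,\mathrm{He}_\nu(G)]|\le4\eta.\tag{13}$$

Similarly, $\mathbb EZ_\tau^2\le\mathbb E\int|u|^2dt+8\eta$, and (9) proves the third property.

Gaussian hypercontractivity gives $\|\mathcal E\|_2\le3^k\|\mathcal E\|_1$. The Hermite coefficients of $\mathcal E$ therefore have absolute sum at most $3^k\sqrt{N_0}\|\mathcal E\|_1$. The constant coefficient is $\|\mathcal E\|_1$, so (13) proves the first property.

Finally, $J(q)^2-\sum_lU_{t_l}^\top\Gamma_l(q)(G)U_{t_l}$ is a sum of at most $d^2L^2$ terms $\pi P(G)$. In each term, for some $l$, the polynomial $P$ depends on $g_1,\dots,g_{l+1}$ and satisfies $\mathbb E_lP=0$. The factor $\pi$ is a product of two coordinates of $(U_{t_0},\dots,U_{t_l})$. Thus (13) applies to every Hermite component of $P$. Since $\|P\|_2\le4d^4$, the expectation of the sum is at most $16d^{18}\sqrt{N_0}\,\eta\le1$. □

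## 5 Polynomial certificates for the smoothed volume

The objects in this section are used only in the analysis. For $q:\mathbb R^{dL}\to\mathbb R^d$, put

$$\Xi(q)=\frac{\sigma^2}2|q|^2+\frac\Delta2\sum_{l=1}^L|q_l|^2,\qquad b(g)=\sqrt\Delta\sum_{l=1}^Lg_l.$$

**Proposition 4** (Certificate)**.** *There is a degree bound $k\le\theta^{-C}$ with the following property. Let $K\subseteq\kappa\sqrt d\,\mathbb B$ be a convex body of size at most $m$ that meets $\sqrt d\,\mathbb B$. There are a polynomial map $q$ and nonnegative polynomials $\mathcal E_1,\mathcal E_2$, all of degree at most $k$, such that*

$$\|q\|_4\le d^2,\qquad\|\mathcal E_1\|_1\le C\theta d,\qquad\|\mathcal E_2\|_1\le3\theta^6d,$$

*and, at every point of $\mathbb R^{dL}$,*

$$\langle q,b\rangle-h_K(q)-\Xi(q)\ge\frac d2\log(2\pi\tau)-\log\mathcal W(K)-\mathcal E_1,\tag{14}$$

$$\sum_{l=1}^{L-1}\|\Gamma_l(q)\|_{\rm op}\le\mathcal E_2.\tag{15}$$

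These inequalities must hold everywhere, because the innovations may be concentrated on a set of negligible Gaussian measure. We obtain them from polynomial approximations that preserve positive semidefiniteness.

### 5.1 Approximation by positive semidefinite polynomials

Let $T_tf(x)=\mathbb Ef(e^{-t}x+\sqrt{1-e^{-2t}}\,g)$ be the Ornstein–Uhlenbeck semigroup, in any finite dimension. It multiplies Hermite polynomials of degree $j$ by $e^{-tj}$. By Stein's interpolation theorem for symmetric Markov semigroups [20, Chapter III], $T_t$ is a contraction on complex $L^4$ when $|\arg t|\le\pi/4$. The first lemma uses the complex-analytic method of Eskenazis and Ivanisvili [21].

**Lemma 1** (Approximation in $L^4$)**.** *For $f\in L^4$ and $0<t\le1$, the $L^4$ distance from $T_tf$ to the polynomials of degree at most $j$ is at most $e^{-jt^2/25}\|f\|_4$.*

*Proof.* By density, assume that $f$ is a polynomial with $\|f\|_4=1$. By duality, it suffices to bound $\Phi(t)=\mathbb E[f'\,T_tf]$, where $\|f'\|_{4/3}\le1$ and $f'$ annihilates the polynomials of degree at most $j$.

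The function $\Phi$ is a polynomial in $w=e^{-t}$ that is divisible by $w^j$. It has modulus at most one when $|\arg t|\le\pi/4$. The image of this sector contains every nonzero $w$ with $|w|\le e^{-\pi}$. The Schwarz lemma therefore gives $|\Phi(t)|\le e^{-j}$ when $\operatorname{Re}t=5$. Hence $|\Phi(t)e^{jt^2/25}|\le1$ on the boundary of the triangle $\{|\arg t|\le\pi/4,\ \operatorname{Re}t\le5\}$. The maximum principle completes the proof. □

**Lemma 2** (Positive approximation)**.** *Let $\Lambda$ be a measurable function whose values are positive semidefinite $m\times m$ matrices, with $\|\Lambda\|_4<\infty$. For $0<t\le1$ and $0<\eta\le1/2$, there is a matrix polynomial $\widehat\Lambda$ that is positive semidefinite everywhere and satisfies*

$$\|T_t\Lambda-\widehat\Lambda\|_2\le\eta\|\Lambda\|_4,\qquad\deg\widehat\Lambda\le Ct^{-2}\log^5(2m/\eta).$$

*Proof.* Normalize $\|\Lambda\|_4=1$. Replacing $\Lambda$ by zero where $|\Lambda|>2/\eta$ changes it by at most $\eta/2$ in $L^2$. After rescaling, it suffices to obtain error $\eta^2/4$ when $0\preceq\Lambda\preceq I$. Set

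$$\eta_1=(\eta/(4m))^4,\qquad n=\lceil2\log(m/\eta_1)\rceil,\qquad T=T_{t/n^2}.$$

**Step 1. An entropy inequality.** For $0\preceq f\preceq I$, put $\mathcal H(f)=\mathbb E\operatorname{tr}(f\log f)$. The scalar inequality $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$ implies

$$|A^{1/2}-B^{1/2}|^2\le\operatorname{tr}(A\log A-A\log B-A+B)$$

for positive definite $A$ and $B$. To see this, expand both sides in the two eigenbases. Each side is a sum of the corresponding scalar expressions with the same nonnegative weights.

Let $(x,x')$ be a stationary Gaussian pair with transition operator $T$. Conditional expectation minimizes mean squared error, so

$$\mathbb E\operatorname{tr}\big[Tf-(Tf^{1/2})^2\big]\le\mathbb E\big|f(x')^{1/2}-(Tf(x))^{1/2}\big|^2\le\mathcal H(f)-\mathcal H(Tf).\tag{16}$$

For singular matrices, add a multiple of $I$ and pass to the limit.

**Step 2. Extraction of a square.** Start with $\Lambda_0=\Lambda$. Suppose that $0\preceq\Lambda_i\preceq I$ and $w_i=\mathbb E\operatorname{tr}\Lambda_i>\eta_1$. Jensen's inequality gives $-w_i\log(m/w_i)\le\mathcal H(T^j\Lambda_i)\le0$ for every $j$. For some $0\le j<n$, the function $f=T^j\Lambda_i$ therefore satisfies $\mathcal H(f)-\mathcal H(Tf)\le w_i/2$. Put

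$$R_i=f^{1/2},\qquad\Lambda_{i+1}=T(R_i^2)-(TR_i)^2.$$

The matrix $\Lambda_{i+1}$ is a conditional variance, so $0\preceq\Lambda_{i+1}\preceq I$. By (16), $w_{i+1}\le w_i/2$. By construction,

$$T^{j+1}\Lambda_i=(TR_i)^2+\Lambda_{i+1}.$$

**Step 3. Summation.** After $i_0\le n$ rounds, $w_{i_0}\le\eta_1$. At most $n^2$ factors of $T$ have been used. For suitable nonnegative integers $e_i$,

$$T_t\Lambda=\sum_{i<i_0}T^{e_i}\big[(TR_i)^2\big]+T^{e_{i_0}}\Lambda_{i_0}.$$

The last term has $L^2$ norm at most $\sqrt{\eta_1}$. Lemma 1, applied to each entry, gives symmetric matrix polynomials $P_i$ of degree $O(n^5/t^2)$ with $\|P_i-TR_i\|_4\le\eta_1$. Since $\|TR_i\|_{\rm op}\le1$, we have $\|P_i^2-(TR_i)^2\|_2\le3\eta_1$.

Take $\widehat\Lambda=\sum_{i<i_0}T^{e_i}(P_i^2)$. The operator $T$ preserves degrees and positive semidefiniteness. The total error is at most $3n\eta_1+\sqrt{\eta_1}\le\eta^2/4$. □

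The next lemma is a form of the factorization and rescaling results in [15, 16]. We include a proof for completeness.

**Lemma 3** (Bounded factorization)**.** *Let $K$ be a convex body of size at most $m$. There are matrices $N(z)\succeq0$, $z\in K$, of order $m'\le m+1$ and trace at most $m'$, with the following property. Every affine function $\ell\ge0$ on $K$ can be written on $K$ as $\ell(z)=\langle\Lambda(\ell),N(z)\rangle$, where $\Lambda(\ell)\succeq0$ is measurable in $\ell$ and $\operatorname{tr}\Lambda(\ell)\le\max_K\ell$.*

*Proof.* Restrict $(z,w)$ to the affine hull of $\{A(z,w)\succeq0\}$. Restrict the matrices to the range of $A$ at a relative interior point of this set. The resulting description is strictly feasible. Semidefinite duality gives $\ell(z)=\min_K\ell+\langle\Lambda_0,A(z,w)\rangle$ with $\Lambda_0\succeq0$. Choosing one feasible $w$ for each $z$ and appending a scalar block gives a factorization of order at most $m+1$.

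Take a factorization of least order $m'$. Neither family of matrices has a common kernel, since otherwise both could be compressed. A finite sum of the matrices $\Lambda(\ell)$ is thus positive definite, so the matrices $N(z)$ are bounded. Their closed convex hull contains a positive definite matrix $\bar N$ of maximum determinant. After a congruence, $\bar N=I$. First-order optimality gives $\operatorname{tr}N(z)\le m'$. Every factor of $\ell$ satisfies $\operatorname{tr}\Lambda=\langle\Lambda,\bar N\rangle\le\max_K\ell$. Choosing the factor of least norm makes it measurable. □

### 5.2 Proof of Proposition 4

*Proof.* **Step 1. An exact dual solution.** Write $F=F_K$. Its conjugate is $F^*(y)=h_K(y)+\sigma^2|y|^2/2$. Define

$$V_t(x)=-\log\mathbb E\,e^{-F(x+\sqrt{\tau-t}\,g)},\qquad V=V_0(0).$$

Choose $z_0\in K$ with $|z_0|\le\sqrt d$. Since $0\le F(x)\le|x-z_0|^2/(2\sigma^2)$,

$$\frac d2\log(2\pi\tau)-\log\mathcal W(K)\le V\le Cd\log d.\tag{17}$$

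By Prékopa's theorem, $V_t$ is convex. Multiplying $e^{-V_t(x)}$ by $e^{|x|^2/(2\sigma^2)}$, or by $e^{|x|^2/(2(\tau-t))}$, gives a mixture of log-convex functions. Hence

$$0\preceq\nabla^2V_t\preceq w(t)I,\qquad w(t)=\min\{\sigma^{-2},(\tau-t)^{-1}\}.$$

We have $\int_0^\tau w\le1+\log d$ and $\int_0^\tau w^2\le2\sigma^{-2}$.

Let $B^1$ be a Brownian motion, and solve $dX^*_t=dB^1_t-\nabla V_t(X^*_t)\,dt$ with $X^*_0=0$. This is the Föllmer process [12]. Its law has density $e^{V-F(X^*_\tau)}$ with respect to Wiener measure. Put $y_t=\nabla V_t(X^*_t)$ and $H_t=\nabla^2V_t(X^*_t)$. The equation $2\partial_tV_t+\operatorname{tr}\nabla^2V_t=|\nabla V_t|^2$ and Itô's formula give

$$dy_t=H_t\,dB^1_t,\qquad F(X^*_\tau)=V+\int_0^\tau\langle y,dB^1\rangle-\frac12\int_0^\tau|y|^2dt.\tag{18}$$

In particular, $\mathbb E\int|y|^2dt\le2V$. The density is at most $e^V$, so $\mathbb Ee^{|X^*_t|^2/4}\le2^{d/2}e^V$. Also $|y_\tau|\le|X^*_\tau-z_0|/\sigma^2$. These bounds and (18) yield

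$$\|X^*_t\|_8\le C\sqrt{d\log d},\qquad\|y_t\|_8\le d^{3/2},\qquad\|y_{t'}-y_t\|_4\le d^{3/2}|t'-t|^{1/2}.\tag{19}$$

**Step 2. Smoothing.** Put

$$\Omega=F^*(y_\tau)+\frac\Delta2\sum_{l=1}^L|y_{t_l}|^2,\qquad T=T_{\theta^2},\qquad\rho=e^{-2\theta^2}.$$

Let $B^2$ be a Brownian motion with correlation $\rho$ with $B^1$. We use $F^*(y_\tau)=\langle y_\tau,X^*_\tau\rangle-F(X^*_\tau)$, equation (18), and the product rule for $\langle y,X^*-B^2\rangle$. They give

$$\Omega-\langle y_\tau,B^2_\tau\rangle+V=-\int\langle y,dB^2\rangle+\int\langle X^*-B^2,H\,dB^1\rangle+(1-\rho)\int\operatorname{tr}H\,dt+\mathcal R,\tag{20}$$

where $\mathcal R=\frac\Delta2\sum_l|y_{t_l}|^2-\frac12\int|y|^2dt$. The four terms on the right have $L^2$ norms at most

$$\sqrt{2V},\qquad C\sigma^{-1}\sqrt{d\log d},\qquad2\theta^2d(1+\log d),\qquad d^3\sqrt\Delta.$$

Each of these is at most $C\theta d$.

Let $\bar y$ and $\bar\Omega$ be the conditional expectations of $y_\tau$ and $\Omega$ given the normalized block increments of $B^1$, regarded as functions on $\mathbb R^{dL}$. Conditioning (20) on the block increments of $B^2$ gives

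$$\|T^2\bar\Omega-\langle T^2\bar y,b\rangle+V\|_2\le C\theta d.\tag{21}$$

The operator $T$ commutes with each $\mathbb E_l$. By Jensen's inequality, every square-integrable map $f$ satisfies

$$\Xi(Tf)\le T\Xi(f),\qquad\Gamma_l(Tf)\preceq T\Gamma_l(f),\tag{22}$$

and for polynomial $f$ these inequalities hold everywhere. Since $y$ is a martingale, $\mathbb E_l\bar y$ is the conditional expectation of $y_{t_l}$ given the increments of $B^1$.

Now set $f=T\bar y$ and $\mu_l=\int_{t_l}^{t_{l+1}}w^2dt$. Jensen's inequality and (18) show that, almost everywhere,

$$h_K(f)+\Xi(f)\le T\bar\Omega,\qquad\Gamma_l(f)\preceq\mu_lI.\tag{23}$$

**Step 3. Polynomial approximation.** The numbers $d$, $L$, $m$, $\kappa$, $\|\bar y\|_8$, and $\|\bar\Omega\|_4$ are at most $e^{C/\theta}$. Call a function *negligible* if its $L^2$ norm is at most $\exp(C/\theta-\theta^{-2})$.

Lemma 1 gives polynomials $p$ and $\omega$ of degree $\theta^{-O(1)}$ that approximate $f$ and $T\bar\Omega$ in $L^4$ with error at most $\exp(-\theta^{-2})$. Set $q=Tp$. Then $\|q\|_4\le d^2$. By Hölder's inequality, $\Xi(p)-\Xi(f)$ and $\Gamma_l(p)-\Gamma_l(f)$ are negligible. By (21), the polynomial

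$$P_0=T\omega-\langle q,b\rangle+V$$

satisfies $\|P_0\|_2\le C\theta d$.

**Step 4. Proof of (15).** Apply Lemma 2 to $\mu_lI-\Gamma_l(f)\succeq0$. It gives a positive semidefinite polynomial $\widehat\Lambda_l$ of degree $\theta^{-O(1)}$ for which the polynomial

$$P_l=\widehat\Lambda_l-\mu_lI+T\Gamma_l(p)$$

is negligible. By (22), $\Gamma_l(q)\preceq\mu_lI+P_l$ everywhere. Thus (15) holds with

$$\mathcal E_2=2\sigma^{-2}+1+L\sum_{l=1}^{L-1}|P_l|^2,\qquad\|\mathcal E_2\|_1\le3\theta^6d.$$

**Step 5. Proof of (14).** Consider two affine functions of $z$ whose coefficients are functions on $\mathbb R^{dL}$:

$$\ell(z)=T\bar\Omega-\Xi(f)-\langle f,z\rangle,\qquad\hat\ell(z)=\omega-\Xi(p)-\langle p,z\rangle.$$

Their coefficients differ negligibly. By (23), $\ell\ge0$ on $K$ almost everywhere. Let $\Lambda=\Lambda(\ell)$ be its factor from Lemma 3, so that $\|\Lambda\|_4\le e^{C/\theta}$. Lemma 2 gives a positive semidefinite polynomial $\widehat\Lambda$ of degree $\theta^{-O(1)}$ for which $\widehat\Lambda-T\Lambda$ is negligible.

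Identify affine functions with their coefficient vectors, and define the linear space

$$\mathcal V=\{(\ell',\Lambda'):\ell'(z)=\langle\Lambda',N(z)\rangle,\ \forall\,z\in K\}.$$

By linearity, $(T\ell,T\Lambda)$ takes values in $\mathcal V$. Hence

$$\zeta=(2+m+\kappa\sqrt d)\operatorname{dist}\big((T\hat\ell,\widehat\Lambda),\mathcal V\big)$$

is negligible. Since $\mathcal V$ is a linear space, $\zeta^2$ is a polynomial. At every point of $\mathbb R^{dL}$ and for every $z\in K$,

$$T\hat\ell(z)\ge\langle\widehat\Lambda,N(z)\rangle-\zeta\ge-\zeta.$$

Minimizing over $z$ and applying (22), we obtain $h_K(q)+\Xi(q)\le T\omega+\zeta$ everywhere. The left side of (14) is therefore at least $V-P_0-\zeta$. By (17), inequality (14) holds with

$$\mathcal E_1=\theta d+\frac{P_0^2}{\theta d}+1+\zeta^2,\qquad\|\mathcal E_1\|_1\le C\theta d.$$

All degree bounds are independent of $K$. □

## 6 The volume guarantee

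### 6.1 Proof of Theorem 1

**Algorithm 3** The score in high dimension

1. Run Algorithm 1, and run Algorithm 2 in each returned cell.
2. Draw $n_0=\lceil1/\theta\rceil$ independent bridges $\xi^1,\dots,\xi^{n_0}$ on the fine grid.
3. Set $s=+\infty$ outside the returned cores. For $v\in S^\circ$, set

$$s(v)=\min_{j\le n_0}s_S(\theta\phi_S(v);\xi^j)+\log\det(\theta^{-1}\Sigma_S^{1/2})+\log\frac{n_0}{\theta p_0}.$$

*Proof of Theorem 1.* Section 2.1 treats low dimension. In high dimension, Algorithm 3 has moderate cost. With probability at least $1-2\theta$, the conclusions of Propositions 1 and 3 hold in all returned cells. Assume this event.

**Step 1. Volume.** There are at most $1/p_0$ returned cells. By (11) and a change of variables, $\int e^{-s}$ has expectation at most $\theta$ over the bridges. With probability at least $1-\theta$, the integral is at most one, which implies (3).

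**Step 2. A pathwise inequality.** Fix $K\in\mathcal K$ and a cell with $\mathbb P_S(K)\ge3\theta$. The set $K_S$ satisfies the hypotheses of Proposition 4. Evaluate its certificate at the innovations $G$, and note that $b(G)=B_\tau$. Fenchel's inequality gives

$$F_{K_S}(X_\tau)\ge\langle q,B_\tau+U_\tau\rangle-h_{K_S}(q)-\frac{\sigma^2}2|q|^2,$$

$$\frac12\int_{t_{l-1}}^{t_l}|u|^2dt\ge-\langle q_l,U_{t_l}-U_{t_{l-1}}\rangle-\frac\Delta2|q_l|^2,\qquad1\le l\le L.$$

Summation by parts shows that $\sum_l\langle q-q_l,U_{t_l}-U_{t_{l-1}}\rangle=J(q)$. Adding the inequalities and using (14), we get

$$F_{K_S}(X_\tau)+\frac12\int_0^\tau|u|^2dt\ge\frac d2\log(2\pi\tau)-\log\mathcal W(K_S)-\mathcal E_1(G)+J(q).$$

Substituting $dX=dB+u\,dt$ in (10) then yields

$$s_S(z;\xi)-\log\mathcal W(K_S)\le\frac d2\log\frac1\tau+\frac{|z|^2}2+F_{K_S}(X_\tau)+\mathcal E_1(G)+|J(q)|+|Z_\tau|.\tag{24}$$

**Step 3. The error terms.** The first two terms on the right of (24) are at most $\theta d$ each. If $z\in K_S$, the third is at most $|X_\tau-z|^2/(2\sigma^2)$, whose expectation given $z$ is at most $\theta^2d$. Proposition 3, together with (9) and (15), gives

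$$\mathbb E\,\mathcal E_1(G)\le C\theta d,\qquad\mathbb EJ(q)^2\le1+\frac{9d}\theta\cdot6\theta^6d,\qquad\mathbb EZ_\tau^2\le10\theta^4d^2.$$

All terms on the right of (24) are nonnegative, so these bounds remain valid after multiplication by the indicator of $\{z\in K_S\}$. This is why the mass outside $K$ needs no assumption. By Markov's inequality,

$$\Pr_{z,\xi}\{z\in K_S,\ s_S(z;\xi)>\log\mathcal W(K_S)+\sqrt\theta\,d\}\le C\sqrt\theta.\tag{25}$$

**Step 4. All comparison sets simultaneously.** Let $\bar s_S(z)$ be the lower median of $s_S(z;\xi)$ over $\xi$. For each $z$, the minimum over the $n_0$ bridges exceeds this median with probability at most $2^{-n_0}\le\theta^2$. Hence, with probability at least $1-\theta$, the points at which it does so have $\mathbb P$-mass at most $\theta$. This event does not depend on $K$.

By (25), the points of $K_S$ with $\bar s_S(z)>\log\mathcal W(K_S)+\sqrt\theta\,d$ have conditional mass at most $2C\sqrt\theta$. We also discard the mass outside the cores and the mass of $K$ in cores with $\mathbb P_S(K)<3\theta$. These two masses total at most $6\theta$. At every remaining point of $K$, Proposition 2 gives

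$$s(v)\le\log\operatorname{vol}(K)+C\sqrt\theta\,d+\log\frac{n_0}{\theta p_0}.$$

The last term is at most $\theta d$, by the choice of $C_0$. For sufficiently small $c_0$, the total excess is at most $\varepsilon d$ and the discarded mass is at most $\gamma$. This proves (5). The total failure probability is at most $4\theta\le\gamma$. □

### 6.2 Dependence on the representation size

A bound on $m$ is needed even if computation is free.

**Proposition 5** (Sample lower bound)**.** *Let $4d\le m\le2^{d/2}$, $R=1$, $r=d^{-1/2}$, and $\varepsilon=\gamma=1/10$. Any procedure that satisfies (3) and (4) with probability at least $9/10$ for every $\mathbb P$ needs more than $m/20$ samples.*

*Proof.* Let $\mathbb P$ be uniform on $m-2d$ independent uniform points of $\mathbb B$. Let $K$ be the convex hull of these points and the $2d$ signed coordinate vectors. Then $K\in\mathcal K$ and $\mathbb P(K)=1$. By Elekes's inequality [22], the convex hull of $m$ points of $\mathbb B$ has volume at most $m2^{-d}\operatorname{vol}(\mathbb B)$.

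Put $t=\log(2^{-d/2}\operatorname{vol}(\mathbb B))+d/10$ and $A=\{s\le t\}$. The guarantee implies

$$\mathbb E\big[\mathbb P(A)\,\mathbf 1\{\operatorname{vol}(A)\le e^t\}\big]\ge0.81.$$

With at most $m/20$ samples, the observed support points have mass at most $0.1$. Given the observations, each unobserved support point is uniform on $\mathbb B$. The same expectation is therefore at most $0.1+e^{-0.24d}$. The hypothesis forces $d\ge11$, so this is a contradiction. □

## 7 Conclusion and research directions

For fixed accuracy and coverage slack, one score learned in quasi-polynomial time competes in volume with every set in $\mathcal K$, for every distribution. The determinant criterion behind MCD supplies the local coordinates. Calibrated drifts account for the remaining shape, and semidefinite duality certifies that they do so.

The result is a complexity bound. Its exponent is large, and we have not implemented the algorithm. The output is a membership test for a possibly nonconvex region, so it does not provide an MCD subset or a member of $\mathcal K$. Proposition 5 leaves open whether polynomial time in $d$ and $m$ is possible at fixed accuracy and polynomially bounded $R/r$. For robust optimization, it would also be useful to know which comparison classes admit the same guarantee with a convex output.

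## References

[1] J. Wang and W. Xie. Computing the minimum covariance determinant. Preprint.

[2] J. Lei, M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman. Distribution-free predictive inference for regression. *Journal of the American Statistical Association*, 113:1094–1111, 2018.

[3] S. Braun, L. Aolaritei, M. I. Jordan, and F. Bach. Minimum volume conformal sets for multivariate regression. *Journal of the American Statistical Association*, 2026.

[4] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

[5] C. Scott and R. Nowak. Learning minimum volume sets. *Journal of Machine Learning Research*, 7:665–704, 2006.

[6] C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723, 2025.

[7] C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Learning confidence ellipsoids and applications to robust subspace recovery. arXiv:2512.16875, 2025.

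[8] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19:175–220, 1999.

[9] Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *International Conference on Machine Learning*, 2018.

[10] V. Vovk, I. Nouretdinov, A. Takemura, and G. Shafer. Defensive forecasting for linear protocols. arXiv:cs/0506007, 2005.

[11] B. Tzen and M. Raginsky. Theoretical guarantees for sampling and inference in generative models with latent diffusions. In *Conference on Learning Theory*, 2019.

[12] J. Lehec. Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 49:885–899, 2013.

[13] L. C. G. Rogers. Pathwise stochastic optimal control. *SIAM Journal on Control and Optimization*, 46:1116–1132, 2007.

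[14] D. B. Brown, J. E. Smith, and P. Sun. Information relaxations and duality in stochastic dynamic programs. *Operations Research*, 58:785–801, 2010.

[15] J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38:248–264, 2013.

[16] J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 153:179–199, 2015.

[17] J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *ACM Symposium on Theory of Computing*, 2015.

[18] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[19] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[20] E. M. Stein. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press, 1970.

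[21] A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probability Theory and Related Fields*, 178:235–287, 2020.

[22] G. Elekes. A geometric inequality and the complexity of computing volume. *Discrete & Computational Geometry*, 1:289–292, 1986.
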